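# A short proof of the axioms of causal relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galles and Pearl showed that deterministic causal irrelevance obeys all the axioms of directed path interception except transitivity, provided every submodel has a unique solution. We prove this theorem in the same generality, with feedback and arbitrary domains, from one lemma. The lemma says that relevance is always witnessed by an object that, like a path, has one start, one end and an interior. The five axioms then hold for the same reason that they hold in graphs. We also examine the accompanying theorem on graphical verification of irrelevance sentences. A model due to Bonet shows that it is false as stated. We prove it for models that are recursive for each value of the background variables, where the ordering may depend on that value.

*Keywords:* Causal irrelevance; Structural equations; Path interception; Horn sentences

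## 1. Introduction

A statement of causal irrelevance says that an experimenter who clamps $Z$ can no longer move $Y$ by manipulating $X$. Such statements behave much like the assertion that $Z$ meets every directed path from $X$ to $Y$. The central result of Galles and Pearl [3] on deterministic irrelevance, their Theorem 14, makes this precise: five of the axioms of path interception hold in every causal model whose submodels have unique solutions. That is the theorem we reprove.

The proof in [3] has two stages. It first establishes laws of counterfactuals, notably composition and reversibility, by eliminating variables. It then gives a separate argument for each axiom. Halpern [4] treats the first stage as part of a complete axiomatization of counterfactuals. For the second we know of no other proof: Bonet [1], who adds further axioms, refers to [3] for the original ones.

We replace both stages with one lemma. In a graph the five axioms are evident, because a failure of interception is witnessed by a path, and a shortest such path has no interior node in $X$, $Y$ or $Z$. We define witnesses with these properties in any causal model, and call them *links*. The reduction is in the spirit of Matúš's reduction of conditional independence to statements about single variables [5].

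Section 2 fixes the definitions, and Sections 3.1–3.3 contain the whole proof. Section 4 turns to the graphical verification theorem [3, Theorem 21]. That statement cannot be proved at its stated strength, since one of its directions is false. We give a counterexample and prove a corrected version.

## 2. Causal models

Capital letters denote sets of variables, and juxtaposition denotes union. Let $V$ be a finite set of variables with arbitrary nonempty domains. A *state* $s$ assigns a value $s_v$ to each $v\in V$.

**Definition 1** (*Causal model*). A causal model gives each $v\in V$ an equation $v=f_v(\cdot,u)$, where $f_v$ is a function of the other variables and of a background value $u$. For fixed $u$, a state *satisfies* a variable if it satisfies that variable's equation, and satisfies a set if it satisfies each member. We require that, for every $u$, every state $s$ and every $E\subseteq V$, exactly one state satisfies $E$ and agrees with $s$ outside $E$. This state is written $s^E$.

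Thus $s^E$ is the solution of the submodel that leaves $E$ free and holds all other variables at their values in $s$. The requirement is the uniqueness assumption of [3].

**Definition 2** (*Causal irrelevance*). For disjoint $X,Y,Z$, we write $(X\nrightarrow Y\mid Z)$ if, for every $u$ and every $E$ disjoint from $XZ$,

$$s^E \text{ and } t^E \text{ agree on } Y \quad\text{whenever } s \text{ and } t \text{ agree outside } EX. \tag{1}$$

This is the condition of [3] that $Y_{xz}(u)=Y_{x'z}(u)$ in every submodel, with $E$ the set of variables not intervened on.

## 3. Deterministic causal relevance

### 3.1. The axioms

**Theorem 3** (Galles and Pearl [3, Theorem 14]). *The following hold in every causal model, for all disjoint $X,Y,Z,W$.*

- *Right decomposition:* $(X\nrightarrow YW\mid Z)\Rightarrow(X\nrightarrow Y\mid Z)\ \&\ (X\nrightarrow W\mid Z)$.
- *Left decomposition:* $(XW\nrightarrow Y\mid Z)\Rightarrow(X\nrightarrow Y\mid Z)\ \&\ (W\nrightarrow Y\mid Z)$.
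- *Strong union:* $(X\nrightarrow Y\mid Z)\Rightarrow(X\nrightarrow Y\mid ZW)$.
- *Right intersection:* $(X\nrightarrow Y\mid ZW)\ \&\ (X\nrightarrow W\mid ZY)\Rightarrow(X\nrightarrow YW\mid Z)$.
- *Left intersection:* $(X\nrightarrow Y\mid ZW)\ \&\ (W\nrightarrow Y\mid ZX)\Rightarrow(XW\nrightarrow Y\mid Z)$.

The remaining axiom of path interception, transitivity, can fail (Appendix A.1).

### 3.2. Links

**Definition 4** (*Link*). Let $a,b$ be distinct variables outside a set $F$. The triple $(a,F,b)$ is a *link from $a$ to $b$ with interior $F$* if, for some $u$, there are two states that satisfy $F$ and agree outside $F\cup\{a\}$, exactly one of which satisfies $b$.

In words, changing $a$ and letting $F$ respond can break the equation of $b$. We watch the equation of $b$ while its value stays fixed, so feedback through $b$ never has to be followed.

**Lemma 5.** *Let $X,Y,Z$ be disjoint.*

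(i) *If some link from $X$ to $Y$ has interior disjoint from $Z$, then $(X\nrightarrow Y\mid Z)$ fails.*

(ii) *If $(X\nrightarrow Y\mid Z)$ fails, then some link from $X$ to $Y$ has interior disjoint from $XYZ$.*

**Proof.** (i) Let $s,t$ witness the link $(a,F,b)$, with $s$ satisfying $b$. Put $E=(F\setminus X)\cup\{b\}$, so that $s^E=s$. If (1) held, $t^E$ would give $b$ the value $s_b=t_b$. Then $t^E$ and $t$ would agree outside $F\setminus X$. Both satisfy that set, so they would be equal by uniqueness. But $t^E$ satisfies $b$ and $t$ does not.

(ii) Take $u,E,s,t$ violating (1). The values of $s$ and $t$ on $E$ play no role in (1), so we may assume that $s=s^E$ and that $t$ differs from $s$ only on $X$. Put $F=E\setminus Y$. The state $t^F$ agrees with $s$ on $Y$, so it is not $t^E$. By uniqueness it fails to satisfy some $b\in E\setminus F\subseteq Y$, whereas $s^F=s$ satisfies $b$.

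Now pass from $s$ to $t$ one variable at a time. Some step $p\mapsto q$, changing a single $a\in X$, has $p^F$ satisfying $b$ and $q^F$ not. These two states witness the link $(a,F,b)$. □

### 3.3. Proof of the axioms

**Proof of Theorem 3.** Suppose that a statement in the conclusion of an axiom fails, and take the link given by Lemma 5(ii).

For the decompositions and strong union, this link runs from the first set of the premise to the second, and its interior avoids $Z$. By Lemma 5(i), the premise fails.

For the intersections, the interior avoids all of $XYZW$. In right intersection the link ends in $Y$ or in $W$, and in left intersection it starts in $X$ or in $W$. By Lemma 5(i), the corresponding premise fails. □

### 3.4. Relation to earlier treatments

With "path" in place of "link", Section 3.3 is word for word a proof of the axioms for directed graphs. The structural equations enter only through Lemma 5. No counterfactual laws are derived, and right intersection, which in [3] needs both composition and reversibility, is the mirror image of left intersection.

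Two ingredients are familiar. Solving for $F$ and substituting into another equation is the elimination used in [3], studied as marginalization in [2]. Changing the inputs in stages is how [3] proves left intersection.

Bonet [1] uses a weaker definition, in which (1) is required only for $E\supseteq Y$. The two definitions coincide when $Y$ is a single variable. His system does not contain unrestricted right decomposition, but it keeps the other four axioms, and our proof covers those too. Let a link end in the whole set $Y$, and read $Y$ for $b$ in Definition 4 and Lemma 5. The only addition to Section 3.3 is that a link ending in $YW$ is also a link ending in $Y$ or a link ending in $W$.

## 4. Verification by directed graphs

Consider a sentence $S$ of the form $A\Rightarrow B_1\vee\dots\vee B_n$, where $A$ is a conjunction of irrelevance statements and each $B_j$ is an irrelevance statement. Its *Horn components* are the sentences $A\Rightarrow B_j$. In a directed graph, read $(X\nrightarrow Y\mid Z)$ as saying that every directed path from $X$ to $Y$ meets $Z$.

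Theorem 21 of [3] asserts that $S$ holds in all causal models if and only if one of its Horn components holds in all directed graphs.

### 4.1. Why the test fails under feedback

**Theorem 6.** *The following sentence, which is its own Horn component, holds in all directed graphs and fails in some causal model:*

$$(x\nrightarrow m\mid c)\ \&\ (m\nrightarrow y\mid c)\ \&\ (x\nrightarrow y\mid m)\ \Rightarrow\ (x\nrightarrow y\mid\emptyset). \tag{2}$$

**Proof.** In a graph satisfying the premises, a shortest path from $x$ to $y$ would visit $m$, and would visit $c$ both before and after $m$. A shortest path repeats no node, so there is no such path.

Now let $x,m,y,u$ be bits, let $c=(c_1,c_2)$ be a pair of bits, and take the equations

$$x=u,\qquad c=(x,m),\qquad m=c_1,\qquad y=c_2 .$$

Holding $c$ or $m$ breaks the only cycle. If neither is held, the equations force $m=x$ and $c=(x,x)$. So every submodel has a unique solution.

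When $c$ is held, each of $m,y$ is either held or a coordinate of $c$, which gives the first two premises. When $m$ is held, $y$ is either held or equal to $c_2$, and $c_2$ is either held or equal to $m$. This gives the third premise. When only $x$ is held, $y=x$, so the conclusion fails. □

The model is Bonet's [1, Theorem 11], who uses it to separate recursive models from uniquely solvable ones. We add sentence (2) and its consequence for the graphical test. Every statement in (2) has a single target variable, so the counterexample applies under either definition of irrelevance.

The argument in [3] rests on the claim that a Horn sentence true in all graphs can be derived without transitivity. By Theorems 3 and 6, sentence (2) does not follow from the five axioms.

### 4.2. A class of models for which the test is exact

**Definition 7** (*Locally recursive model*). A causal model is *locally recursive* if, for each $u$, the variables can be ordered so that each $f_v(\cdot,u)$ depends only on variables earlier than $v$.

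These are the models called recursive in [1]. They include all models with an acyclic causal graph.

**Theorem 8** (*Graphical verification*). *A sentence $S$ holds in all locally recursive models if and only if one of its Horn components holds in all directed graphs.*

In particular, the "only if" direction of [3, Theorem 21] is true as stated. Our plan follows Bonet's completeness proofs [1], which extract a small subgraph (a "fragment") for each failed statement and let $u$ select among the corresponding models. Under Definition 2 a single path is enough.

**Lemma 9.** *Suppose $(X\nrightarrow Y\mid Z)$ fails in a locally recursive model $M$. Then it fails in some graph $P$ on $V$, whose arcs form a single path, that satisfies every irrelevance statement true in $M$.*

**Proof.** Change $X$ one variable at a time in a violation of (1). This gives $u$, variables $a\in X$ and $b\in Y$, a set $E$ disjoint from $XZ$, and states $s,t$ that satisfy $E$, agree outside $E\cup\{a\}$ and differ at $b$. Choose these with $E$ as small as possible, and order $V$ according to $u$. Necessarily $b\in E$.

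The states differ at every $v\in E$, since otherwise $v$ could be dropped from $E$. In particular they differ at the first member of $E$, so $a$ precedes it. The last member of $E$ is $b$, since any other last member $v$ could be dropped after overwriting $t_v$ with $s_v$. List $E\cup\{a\}$ in order as $a=v_0,\dots,v_k=b$, and let $P$ have the arcs $v_{i-1}\to v_i$. This path runs from $X$ to $Y$ and avoids $Z$.

Write $s_i,t_i$ for the values at $v_i$, and hold all variables off the path at their common values. Let $\beta(\cdots)$ be the value of $b$ when the listed values are imposed and the rest of the path is free. By minimality of $E$:

$(*)$ once some $v_i$ with $i\ge1$ is held, exchanging $s_0$ and $t_0$ does not change $\beta$.

Fix $0\le i<j\le k$. Let $r$ be the solution under $s_0,\dots,s_{i-1},t_i$. We claim that $r_j\ne s_j$. For $i=0$ this holds because $r=t$. For $i\ge1$, the ordering shows that $r$ is also the solution under $s_0,t_i$ alone. So $r_j=s_j$ would give

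$$
\begin{aligned}
t_k&=\beta(t_0,t_i)\overset{*}{=}\beta(s_0,t_i)=\beta(s_0,t_i,s_j)\\
&\overset{*}{=}\beta(t_0,t_i,s_j)=\beta(t_0,s_j)\overset{*}{=}\beta(s_0,s_j)=s_k ,
\end{aligned}
$$

a contradiction. Each unstarred step holds or releases a variable at the value it takes anyway. In the fifth step, $v_i$ takes the value $t_i$ under $t_0,s_j$ because $v_j$ comes later.

Thus switching $v_i$ from $s_i$ to $t_i$ changes $v_j$ when only $E'=\{v_{i+1},\dots,v_j\}$ is free and the other variables are held as in $s$. (Holding variables later than $v_j$ has no effect on it.) If $(X'\nrightarrow Y'\mid Z')$ fails in $P$, a shortest offending subpath $v_i\to\dots\to v_j$ has $E'$ disjoint from $X'Z'$. Hence the statement also fails in $M$. □

**Proof of Theorem 8.** Suppose $S$ fails in a locally recursive model, so that $A$ holds there and every $B_j$ fails. For each $j$, Lemma 9 gives a graph in which $A\Rightarrow B_j$ fails.

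Conversely, suppose each $A\Rightarrow B_j$ fails in some graph. Keep only the arcs of a shortest path $P_j$ violating $B_j$. Deleting arcs preserves $A$. Take a binary variable for each node occurring in $S$ or in one of these paths, and let $u\in\{0,\dots,n\}$. For $u=j\ge1$, let each noninitial node of $P_j$ copy its predecessor. In all other cases let the equation be $v=0$.

This model is locally recursive. For $u=0$, condition (1) always holds. For $u=j\ge1$, a free variable copies the nearest held variable before it on $P_j$, and is $0$ if there is none. So a statement holds at $u=j$ exactly when it holds in $P_j$. The model therefore satisfies $A$ and violates every $B_j$. □

## 5. Conclusion

Whenever submodels have unique solutions, causal relevance is witnessed by links, and links share with paths the two properties from which the five axioms follow. The resemblance does not extend to all Horn sentences, because under feedback an influence may have to pass through the same variable twice. In locally recursive models this cannot happen, and the graphical test is exact.

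## Appendix A. Counterexamples

**A.1. Transitivity.** This is a reduced form of Fig. 10 of [3]. Let $x,y,u\in\{0,1\}$ and $w\in\{0,1,2\}$, with $x=u$, $w=x$, and $y=1$ exactly when $w=2$. Then $(x\nrightarrow y\mid\emptyset)$ holds, while $(x\nrightarrow w\mid\emptyset)$ and $(w\nrightarrow y\mid\emptyset)$ both fail.

**A.2. One ordering for all $u$.** The sentence $(x\nrightarrow y\mid\emptyset)\vee(y\nrightarrow x\mid\emptyset)$ holds in every model with an acyclic causal graph, yet neither disjunct holds in all graphs. The "only if" direction of Theorem 8 therefore needs models whose ordering varies with $u$.
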